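# The Lagrange Multiplier Limits Warm-Starting of the Duality-Free Proximal Value Method at Near-Optimal Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proximal Value Method (PVM) of Cummins and Kerrigan keeps no dual variables and is warm-started from a primal point and a guess of the optimal value. We bound what an accurate warm start can achieve. Take any nondegenerate, smooth, linearly constrained convex program whose solution is not a vertex, and let $y^\star$ be its multiplier. Start on the optimal face at a small distance $d$ from the solution, with a value guess accurate to $\epsilon\ll d^2$. Suppose that Newton step sizes are at most one, the merit function never increases, and proximal steps are evaluated accurately. Then PVM needs $\Omega((1+|y^\star|)^{2/3}\log(d^2/\epsilon))$ Newton steps to avoid overshooting the optimal value by more than $\epsilon$. The underlying linear rate is attained, up to a constant in the exponent, by unregularised backtracking Newton. Rescaling can remove the dependence on $y^\star$, but not the logarithm. For a problem with $L$ disc constraints, every diagonal weighting leaves warm starts from which the subproblem at the optimal level needs $\Omega(L^{1/3})$ such steps per digit.

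## 1. Introduction

Real-time control calls for solvers that profit from a good initial guess. Cummins and Kerrigan (2026) proposed PVM for this purpose. It minimises a least-squares merit function at a trial objective value $t$, which we call the *level*, and then raises $t$ by a proximal step. Both subproblems are solved by a semismooth Newton method. The authors give conditions for superlinear convergence of the levels and report large savings from warm starts in Model Predictive Control (MPC).

The cost of PVM is its number of Newton steps. One would therefore like a guarantee that any sufficiently accurate point and level lead to superlinear convergence in Newton steps. We show that this fails on every nondegenerate quadratic program (QP) whose solution is not a vertex. While the level error is much smaller than the squared primal error, the inner iteration started on the optimal face converges no faster than linearly. Under a descent line search with step sizes at most one, the best rate is governed by the norm of the multiplier that PVM was designed to do without.

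*Related Work:* The merit function goes back to Morrison (1968), and root finding on a value function is analysed by Aravkin et al. (2019). The closest analysis to ours is that of Griewank and Osborne (1983). They study undamped Newton iterations at singular minimisers and find linear convergence with ratio near $2/3$, as well as irregular behaviour. Griewank (1985) surveys acceleration by over-relaxation. Fischer et al. (2021) show that a line search eventually accepts unit steps near certain singular solutions of equations.

The conflict between curvature and descent is also classical (Maratos, 1978). Brooks (2023) observes numerically that Levenberg–Marquardt iteration counts in a curved valley grow like the $0.66$ power of its anisotropy. Our contribution is to prove matching rate bounds on every instance of a large class, identify the controlling quantity as $|y^\star|$, and convert the lower bound into one for the whole of PVM.

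*Contributions:* For step sizes at most one and near-optimal levels, we prove the following.

1. From a nearby start on the optimal face of a nondegenerate, linearly constrained problem, no step contracts the error by a factor better than $2/3-o(1)$.
2. From such a start, the best rate for descent steps is $\exp(-\Theta((1+|y^\star|)^{-2/3}))$. For the inner solver of PVM, the lower bound extends to an open cone of starts.
3. Truncating the first subproblem does not help: from a start on the face, an accurate proximal step then overshoots by at least a multiple of the remaining squared error.
4. With $L$ disc constraints, a factor $L^{1/3}$ survives every diagonal weighting of the residuals.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $|h|_Q:=(h^\top Qh)^{1/2}$, and $(\cdot)_+$ for the componentwise positive part. An index set used as a subscript selects rows or entries.

Section 2 recalls PVM. Section 3 gives the bounds for linear constraints, Section 4 treats rescaling, and Section 5 gives an MPC example. Section 6 concludes.

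## 2. Preliminaries

### 2.1 The Proximal Value Method

Consider

$$\min_{x,s}\ f(x)\quad\text{s.t.}\quad Ax+s=b,\quad s\in\mathcal C,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $\mathcal C\subseteq\mathbb R^m$ is closed and convex. Let $t^\star$ be the optimal value and write $z=(x,s)$. The merit function is

$$r(z,t):=\tfrac12(f(x)-t)_+^2+r_0(z),\qquad r_0(z):=\tfrac12|Ax+s-b|^2+\tfrac12\operatorname{dist}(s,\mathcal C)^2 .$$

Given parameters $\sigma_k>0$, outer iteration $k$ of PVM approximates the two steps

$$z^{k+1/2}\in\arg\min_z r(z,t_k),\tag{2a}$$

$$(z^{k+1},t_{k+1})=\operatorname{prox}_{\sigma_kr}(z^{k+1/2},t_k).\tag{2b}$$

### 2.2 Semismooth Newton

A *damped run* at level $t$ is a sequence $z_{j+1}=z_j+\alpha_j\delta_j$ with

$$(\mathcal H_j+\mu_jI)\delta_j=-\nabla r(z_j,t),\qquad 0<\alpha_j\le1,\qquad 0\le\mu_j\le|\nabla r(z_j,t)|.$$

Derivatives are taken in $z$. As in PVM, $\mathcal H_j$ is the generalised Hessian that counts a hinge $(\cdot)_+^2$ as active when its argument is zero. If the system is singular, we take its minimum-norm solution. The parameters $\alpha_j,\mu_j$ may be chosen with full knowledge of the problem.

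A run is *monotone* if $r(z_{j+1},t)\le r(z_j,t)$ for all $j$. It is *backtracking* if $\alpha_j$ is the first of $1,\frac12,\frac14,\dots$ satisfying

$$r(z_j+\alpha\delta_j,t)\le r(z_j,t)+\gamma\alpha\nabla r(z_j,t)^\top\delta_j,$$

for a fixed $\gamma\in(0,\frac14]$. With these standard line search constants, the solver that Cummins and Kerrigan use for (2a) is the backtracking run with $\mu_j=|\nabla r(z_j,t)|$.

## 3. Linearly Constrained Problems

This section identifies the local form of the merit function, determines the rate of the inner iteration, and then treats the outer iteration. Theorems 2, 3 and 6 are its main results. Appendix B contains the proofs, which rest on the lemmas of Appendix A.

### 3.1 The Merit Function Near the Solution

Let $\mathcal C=\{0\}^{m_e}\times\mathbb R_+^{m-m_e}$. Let $z^\star=(x^\star,s^\star)$ solve (1), put $\mathcal I:=\{i:s_i^\star=0\}$, and let $y^\star$ be the multiplier. Thus $\nabla f(x^\star)+A^\top y^\star=0$, and $y^\star$ vanishes outside $\mathcal I$.

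**Assumption 1** (Nondegenerate, Non-Vertex Solution). The function $f$ is $C^3$ near $x^\star$. The rows of $A_{\mathcal I}$ are independent, and $y_i^\star>0$ for every active inequality. The subspace $\ker A_{\mathcal I}$ is nonzero, and $\nabla^2f(x^\star)$ is positive definite on it.

Define

$$\varphi(z):=f(x)-t^\star,\qquad \Delta:=t^\star-t,\qquad w:=\varphi(z)+\Delta,$$

$$u:=(Ax+s-b,\,-s_{\mathcal I})=:B(z-z^\star).$$

Let $P$ index the entries $-s_i$ of $u$ that belong to active inequalities, and let $E$ index the other entries. Near $z^\star$,

$$r(z,t)=\tfrac12w_+^2+\tfrac12|u_E|^2+\tfrac12|(u_P)_+|^2 .\tag{3}$$

With $\eta:=(y^\star,y^\star_{\mathcal I})$, Assumption 1 gives three properties.

- **(M1)** $\varphi$ is convex, is $C^3$ near $z^\star$, and vanishes at $z^\star$.
- **(M2)** $B$ has full row rank, $\nabla\varphi(z^\star)=-B^\top\eta$, and $\eta_P>0$.
- **(M3)** $Q:=\nabla^2\varphi(z^\star)$ is positive definite on $\ker B\ne\{0\}$.

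Theorems 2 and 3 use only (3) and (M1)–(M3). They are stated in terms of

$$\kappa:=1+|\eta|^2,\qquad d(z):=|z-z^\star|_Q,\qquad \mathcal F:=z^\star+\ker B .$$

For (1) we have $\kappa=1+2|y^\star|^2$. Near $z^\star$, the set $\mathcal F$ is the *optimal face*, meaning the feasible points with active set $\mathcal I$. These are very favourable warm starts. For a QP, one KKT solve with the active set of such a point returns the solution.

### 3.2 Convergence of the Inner Iteration

Write $d_j:=d(z_j)$. Given a constant $C$, let $J$ be the first index with

$$d_J^2<C|t^\star-t|,$$

and let $J=\infty$ if there is none. In particular, $J=\infty$ when $t=t^\star$.

**Theorem 2** (Arbitrary Damping). *Let Assumption 1 hold and let $\iota>0$. There are $\bar d,C>0$ such that, at any level, every damped run with $z_0\in\mathcal F$ and $0<d_0\le\bar d$ satisfies*

$$d_{j+1}\ge(\tfrac23-\iota)\,d_j\qquad\text{for all }j<J.$$

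The constant $2/3$ is optimal: for $f(x)=x^2/2$ without constraints and $t=0$, we have $r=x^4/8$, and a full Newton step multiplies $x$ by $2/3$. Requiring descent makes the rate much worse when the multiplier is large.

**Theorem 3** (Monotone Damping). *Let Assumption 1 hold. There are $\bar d,C>0$, depending only on the problem and $\gamma$, such that the following hold at any level whenever $0<d_0\le\bar d$.*

1. *Every monotone run with $z_0\in\mathcal F$ satisfies*
$$d_{j+1}\ge\exp(-3\kappa^{-1/3})\,d_j\qquad\text{for all }j<J.$$
2. *The backtracking run with $\mu_j=|\nabla r(z_j,t)|$ and $\operatorname{dist}(z_0,\mathcal F)\le d_0/C$ satisfies*
$$d_j\ge C^{-1}d_0\exp(-3j\kappa^{-1/3})\qquad\text{for all }j\le J.$$
3. *The backtracking run with $\mu_j=0$ and $z_0\in\mathcal F$ satisfies*
$$d_j\le Cd_0\exp(-\gamma j\kappa^{-1/3}/14)\qquad\text{for all }j<J.$$

For the run in part 3, it follows that

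$$J=\Theta\big(\kappa^{1/3}\log(d_0^2/|\Delta|)\big)\qquad\text{as }\Delta\to0,$$

with implied constants depending only on $\gamma$. No monotone run from the same start has a smaller order. The starts in part 2 fill an open cone near $z^\star$, and they may be infeasible or have the wrong active set.

**Remark 4.** Cummins and Kerrigan assume a quadratic growth condition with one constant for all levels. It fails on every problem satisfying Assumption 1. Indeed, at $t=t^\star$ and $z\in\mathcal F$ we have $|\nabla r|=O(d^2)$, while the distance to the unique minimiser is of order $d$. Theorem 2 shows that the inner rate at this level is not superlinear. There is no conflict with their fastest experiments, which use $\Delta\ge1.9\times10^{-3}$ and very small primal perturbations.

**Remark 5.** The cap $\alpha_j\le1$ cannot be dropped from Theorem 2. Take $t=t^\star$, $z\in\mathcal F$ and $\mu=0$, and let $\rho:=w+\nabla\varphi(z)^\top\delta$. Lemma 9 and (A.8) below give $\delta=-(\rho/w)(z-z^\star)+O(d^2)$, with $\rho/w$ bounded away from zero. The over-relaxed step $\alpha=w/\rho$ therefore leaves an error of $O(d^2)$.

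### 3.3 A Lower Bound on the Overshoot

One might stop (2a) early and leave the remaining work to later outer iterations. However, the next proximal step raises the level by at least a multiple of $d^2$, and exact proximal steps never lower it again.

**Theorem 6** (Cost of PVM). *Let Assumption 1 hold and fix $\underline\sigma>0$. There are $\bar d,C>0$ with the following property. Let $\epsilon>0$ and run PVM with*

$$z_0\in\mathcal F,\qquad 0<d_0\le\bar d,\qquad |t_0-t^\star|\le\epsilon,\qquad \sigma_0\ge\underline\sigma.$$

*Suppose that the first subproblem (2a) is approximated by $N$ steps of a damped run from $z_0$, and that the absolute errors in $t$ from all evaluations of (2b) sum to at most $\epsilon$. If $t_k\le t^\star+\epsilon$ for some $k\ge1$, then*

$$N\ge\ln\frac{d_0^2}{C\epsilon}.$$

*If the run is also monotone, then*

$$N\ge\frac{(1+2|y^\star|^2)^{1/3}}{6}\,\ln\frac{d_0^2}{C\epsilon}.$$

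The later parameters $\sigma_k$ and the later solutions of (2a) are arbitrary. The error in (2b) is at most $\sigma_k$ times its gradient tolerance. Our accuracy hypothesis therefore concerns the same quantity that Cummins and Kerrigan control to guarantee a small overshoot.

## 4. Rescaling and Curved Constraints

Positive weights on the residuals preserve (M1)–(M3), so Theorem 2 survives any such rescaling. With linear constraints, however, a small weight on the objective brings $\kappa$ close to one. We now show that this remedy is unavailable when several constraints are curved.

Let $\mathcal D\subset\mathbb R^2$ be the unit disc centred at $o=(0,1)$, and consider

$$\min\ \sum_{l=1}^Lx^{(l)}_2\quad\text{s.t.}\quad s^{(l)}-x^{(l)}=0,\quad s^{(l)}\in\mathcal D,\quad l=1,\dots,L.\tag{4}$$

This problem is strictly feasible and has the unique solution $z^\star=0$, with $t^\star=0$. For weights $a_0,\dots,a_L>0$ and a positive diagonal matrix $W$, take

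$$r(z,t)=\frac{a_0}2\Big(\sum_lx_2^{(l)}-t\Big)_+^2+\frac12|s-x|_W^2+\sum_l\frac{a_l}2\operatorname{dist}(s^{(l)},\mathcal D)^2 ,$$

where $\operatorname{dist}(s^{(l)},\mathcal D)=(|s^{(l)}-o|-1)_+$.

**Theorem 7** (Every Weighting). *Fix any weights, and let $a_i$ be the largest of $a_1,\dots,a_L$. Start from $x^{(i)}=s^{(i)}=(\varepsilon,0)$, with all other blocks zero. For all sufficiently small $\varepsilon>0$, every monotone run at level $t^\star$ satisfies*

$$|z_j-z^\star|\ge\varepsilon\exp(-3jL^{-1/3})\qquad\text{for all }j.$$

*With unit weights and the same starts, the backtracking run with $\mu_j=0$ satisfies $|z_j-z^\star|\le C\varepsilon\exp(-\gamma j(2L+1)^{-1/3}/14)$, where $C$ depends only on $L$ and $\gamma$.*

## 5. An MPC Example

Large multipliers can arise from small data. For a horizon $H\ge2$, consider

$$\min\ \sum_{i=1}^H\big(\tfrac12X_i^2+U_{i-1}^2\big)\quad\text{s.t.}\quad X_0=1,\quad X_i=2X_{i-1}+U_{i-1},\quad |U_{i-1}|\le1 .\tag{5}$$

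The dynamics may be kept as equality constraints. They may also be eliminated, which gives a QP with $\mathcal C=\mathbb R_+^{2H}$.

**Proposition 8.** *In either form, (5) satisfies Assumption 1 and $|y^\star|\ge\frac73\,2^{H-1}-3$.*

By Theorem 3, a monotone run at level $t^\star$ from a sufficiently close point of the optimal face needs $\Omega(2^{2H/3})$ steps to halve its error. How close the start must be depends on $H$. For $H=20$, each halving takes more than $3000$ steps, although the active set is correct from the start and never changes.

## 6. Conclusions and Future Work

At near-optimal levels, the cost of warm-starting PVM on the optimal face depends on the dual solution. With descent steps of size at most one, the best achievable cost per digit is of order $(1+|y^\star|)^{2/3}$ on every problem satisfying Assumption 1. Rescaling removes this factor for linear constraints, but it neither restores superlinear convergence nor removes the factor $L^{1/3}$ for discs.

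The hypotheses indicate where improvements could be found. Our bounds say nothing when $|t^\star-t_0|$ is at least of order $d_0^2$, so deliberately lowering an accurate level may help. Remark 5 suggests safeguarded over-relaxation. We have not treated exact line searches that return steps larger than one, or degenerate problems such as those in which an equality is written as two inequalities.

## Appendix A. Supporting Results

We work with (3) under (M1)–(M3) and suppress the level. Let $\chi>0$ be a small parameter. The positive constants $c,c_1,C_1,C_2$, and those in $O(\cdot)$ and $\asymp$, depend only on the problem and $\gamma$. In particular they may depend on $\kappa$, but not on $\chi,z,\Delta,\alpha$ or $\mu$. The value of $c$ may change between occurrences. All statements hold once $\chi$ is small enough.

Put

$$e:=z-z^\star,\quad \ell:=|(w,u)|,\quad v:=\nabla\varphi(z),\quad g:=w+\eta^\top u,\quad p:=v+B^\top\eta .$$

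The function $g$ is convex with gradient $p$. Since $\eta_P>0$, the Cauchy–Schwarz inequality gives

$$g\le\sqrt{2\kappa r}.\tag{A.1}$$

Define

$$\mathcal N:=\{z:\ 0<d\le\chi^2,\ \ \ell\le\chi d,\ \ |\Delta|\le\chi d^2\}.$$

As $Q+B^\top B\succ0$, Taylor's theorem shows that on $\mathcal N$

$$|e|=O(d),\qquad g=(\tfrac12+O(\chi))d^2,\qquad p=Qe+O(d^2).\tag{A.2}$$

Call $z$ *exterior* if $w\ge0$ and $u_P\ge0$. At such a point $r=\ell^2/2$, and the Newton direction $\delta$ minimises $\rho^2+|\bar u|^2+\delta^\top M\delta$, where

$$\rho:=w+v^\top\delta,\qquad \bar u:=u+B\delta,\qquad M:=w\nabla^2\varphi(z)+\mu I .$$

Consequently, $D:=-\nabla r^\top\delta$ satisfies

$$D=(\rho-w)^2+|B\delta|^2+\delta^\top M\delta=\ell^2-\big(\rho^2+|\bar u|^2+\delta^\top M\delta\big).\tag{A.3}$$

For a step $z^+=z+\alpha\delta$, define

$$\theta:=-\alpha e^\top Q\delta/d^2,\qquad \pi:=\varphi(z^+)-\varphi(z)-\alpha v^\top\delta\ge0 .$$

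The Cauchy–Schwarz inequality for $Q$ gives

$$d^+\ge(1-\theta)d,\qquad \alpha|\delta|_Q\ge|\theta|d.\tag{A.4}$$

**Lemma 9** (One Step). *Let $z\in\mathcal N$ be exterior, with $0\le\mu\le|\nabla r|$ and $\nu:=w+\mu>0$. There is $S\asymp d^2/\nu$ such that $wS\le(1+O(\chi))d^2$, with equality if $\mu=0$, and*

$$\rho=\frac{(1+O(\chi))d^2}{2(\kappa+S)},\qquad|\bar u-\rho\eta|\le C_1\chi\rho,\tag{A.5}$$

$$|\delta|=O(d),\qquad\delta^\top M\delta=\rho^2S+O(\chi\nu d^2).\tag{A.6}$$

*Put $\vartheta:=S/(2(\kappa+S))<\frac12$. For $\alpha\in(0,1]$,*

$$\theta=\alpha(\vartheta+O(\chi)),\qquad\pi=\tfrac12\alpha^2|\delta|_Q^2+O(\alpha^2d^3).\tag{A.7}$$

*Moreover, $z^+$ is exterior, $w^+>0$ and $\ell^+\le\chi d^+$.*

*Proof:* Let the columns of $Z$ be an orthonormal basis of $\ker B$. Put $Q_Z:=Z^\top QZ$ and $M_Z:=Z^\top MZ=w(Q_Z+O(d))+\mu I$. Then $M_Z\succeq c\nu I$, $\|M\|=O(\nu)$ and $\nu=O(\ell)$. In particular, the Newton matrix is nonsingular.

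By (A.3), $|\bar u|\le\ell$, so the component of $\delta$ orthogonal to $\ker B$ is $O(\ell)$. The Newton equation reads

$$B^\top(\bar u-\rho\eta)=-(\rho p+M\delta).$$

Multiplying by $Z^\top$ gives

$$\delta=-\rho ZM_Z^{-1}Z^\top p+O(\ell).\tag{A.8}$$

Substituting back and using the full row rank of $B$, we obtain

$$\bar u-\rho\eta=O(|\rho|d+\nu\ell).\tag{A.9}$$

Set $S:=p^\top ZM_Z^{-1}Z^\top p$. Since $Be=u$, we can write $e=Z\hat e+O(\ell)$. Then $\hat e^\top Q_Z\hat e=(1+O(\chi))d^2$ and $Z^\top p=Q_Z\hat e+O(\chi d)$. The claims about $S$ follow from the expression for $M_Z$.

By definition, $\rho+\eta^\top\bar u=g+p^\top\delta$. By (A.8), $p^\top\delta=-\rho S+O(d\ell)$. Together with (A.9), these give

$$\rho\,(\kappa+S+O(d))=g+O(d\ell+\nu\ell)=(\tfrac12+O(\chi))d^2 ,$$

which is the formula for $\rho$. It implies $1/\rho=O(d^{-2}+\nu^{-1})$, so $\nu\ell/\rho=O(\ell^2/d^2+\ell)=O(\chi)$. Now (A.9) completes (A.5).

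The formula also gives $\rho=O(\nu)$, so (A.8) yields (A.6). We obtain (A.7) from $e^\top Q\delta=p^\top\delta+O(d^3)$ and Taylor's theorem. Finally,

$$w^+=(1-\alpha)w+\alpha\rho+\pi,\qquad u^+=(1-\alpha)u+\alpha\bar u .\tag{A.10}$$

By (A.5), $\rho>0$ and $\bar u_P>0$, so $z^+$ is exterior with $w^+>0$. Since $d\le\chi^2$,

$$\ell^+\le(1-\alpha)\chi d+O(\alpha d^2)\le(1-0.6\alpha)\chi d\le\chi d^+.\qquad\square$$

Along a sequence of such steps, we track a decomposition

$$(w,u)=(\beta+\psi,\ \beta\eta+\zeta)+\xi,\qquad\beta,\psi\ge0,\qquad|\zeta|\le C_1\chi\beta .\tag{A.11}$$

Here $\beta$ measures the residual aligned with $(1,\eta)$, $\psi$ is the excess objective residual, and $\xi$ is a remainder. By (A.5) and (A.10), the decomposition is preserved by

$$\begin{aligned}\beta^+&=(1-\alpha)\beta+\alpha\rho,&\psi^+&=(1-\alpha)\psi+\pi,\\ \zeta^+&=(1-\alpha)\zeta+\alpha(\bar u-\rho\eta),&\xi^+&=(1-\alpha)\xi .\end{aligned}\tag{A.12}$$

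It also gives

$$g=\kappa\beta+\psi+O(\chi\beta+|\xi|).\tag{A.13}$$

Call an exterior point of $\mathcal N$ *settled* if it has such a decomposition with $|\xi|\le\chi d^2$.

**Lemma 10** (Settled Points). *Consider a damped step from a settled point. Then $\ell=O(d^2)$, $c\le\vartheta\le\frac13+O(\chi)$, and*

$$|\delta|_Q^2\le\big((\rho/w)\vartheta+O(\chi)\big)d^2 .\tag{A.14}$$

*The new point is settled unless $\chi(d^+)^2<|\Delta|$. If $r^+\le r$, then $\theta\le2\kappa^{-1/3}$.*

*Proof:* By (A.13), $\beta$, $\psi$ and $\ell$ are $O(d^2)$. Moreover,

$$\kappa w\ge\kappa\beta+\psi-O(\chi d^2)\ge(\tfrac12-O(\chi))d^2 .$$

Thus $w\asymp\nu\asymp d^2$. Lemma 9 gives $c\le S\le(2+O(\chi))\kappa$, which proves the bounds on $\vartheta$. It also gives $\rho/w\le1+O(\chi)$.

Inequality (A.14) follows from (A.6), because $w|\delta|_Q^2\le\delta^\top M\delta+O(wd^3)$ and $\rho S=(1+O(\chi))\vartheta d^2$. Therefore

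$$(d^+)^2\le\big(1-2\alpha\vartheta+\alpha^2\vartheta+O(\alpha\chi)\big)d^2\le d^2 .$$

Also $(d^+)^2\ge(1-2\theta)d^2\ge(1-\alpha)d^2$, so $|\xi^+|\le\chi(d^+)^2$. With Lemma 9, this verifies every condition for $z^+$ to be settled except the one on $\Delta$.

Now let $r^+\le r$. Expanding (A.11) and using (A.13) gives

$$\kappa\ell^2=g^2+(\kappa-1)\psi^2+O(\chi d^4),$$

and the same identity holds at $z^+$. Convexity gives $g^+\ge g+\alpha p^\top\delta=g-\theta d^2+O(d^3)$. Hence

$$g^2-(g^+)^2\le2g(g-g^+)\le(\theta+O(\chi))d^4 .$$

By (A.4) and (A.7), $\psi^+\ge\pi\ge(\theta^2/2-O(\chi))d^2$. With $\omega:=\psi/d^2$, the inequality $\ell^+\le\ell$ therefore implies

$$(\kappa-1)(\theta^4/4-\omega^2)\le\theta+O(\chi).\tag{A.15}$$

Suppose that $\Lambda:=\kappa\theta^3>8$. Since $\theta\le0.34$, this forces $\kappa>200$. From $\omega\le w/d^2+O(\chi)$ and $\theta\le S/(2\kappa)+O(\chi)$, we get $\omega\theta\le1/(2\kappa)+O(\chi)$. Dividing (A.15) by $\theta$ yields

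$$(1-1/\kappa)\frac\Lambda4\le1+\frac1{4\Lambda}+O(\chi).$$

The left side exceeds $1.9$ and the right side is below $1.1$, a contradiction. $\square$

**Lemma 11** (Entry). *Consider the backtracking run with $\mu_j=|\nabla r(z_j)|$ and $|u_0|\le\chi^2d_0$, where $d_0>0$ is sufficiently small in terms of $\chi$. The run reaches a point that is settled or satisfies $\chi d^2<|\Delta|$. Up to and including that point, $d_j\ge c_\chi d_0$, where $c_\chi>0$ depends only on the problem, $\gamma$ and $\chi$.*

*Proof:* We stop as soon as $\chi d^2<|\Delta|$. Unless this happens immediately, $\ell_0=O(\chi^2d_0)$.

*Reaching an exterior point.* At a non-exterior point of $\mathcal N$, let $R$ collect $u_E$ and the hinge arguments that are non-negative, and let $G$ be the Jacobian of these residuals. Then $r=|R|^2/2$, which is positive by (A.1).

Up to scaling, the only linear dependence among $\nabla\varphi(z^\star)$ and the rows of $B$ has coefficients $(1,\eta)$. It involves every hinge. Since $G$ omits a hinge, $GG^\top\succeq cI$. Hence $\mu=|G^\top R|\asymp\sqrt r$, and $M:=w_+\nabla^2\varphi+\mu I$ has norm $O(\mu)$.

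The direction $\delta$ minimises $|R+G\delta|^2+\delta^\top M\delta$. Testing the minimum-norm solution of $G\delta=-R$ shows that the minimum is $O(\mu r)$. Thus $|\delta|=O(\sqrt r)$ and $D=2r-O(\mu r)\ge r$. As $\nabla r$ is locally Lipschitz, backtracking returns $\alpha\ge c$, and $r^+\le(1-c)r$.

The total displacement during this phase is therefore $O(\sqrt{r(z_0)})=O(\chi^2d_0)$. It follows that $d=(1+O(\chi^2))d_0$ and $\ell=O(\chi^2d_0)$, so the iterates stay in $\mathcal N$. By (A.1), $r$ is bounded away from zero. The phase must therefore end at an exterior point.

*Reaching a settled point.* At the first exterior point we have $\nu>0$. Initialise (A.11) there with $\xi=(w,u)$ and all other terms zero. A full step gives $\ell^+\le C_2d^2$. If $\ell\ge2C_2d^2$, that step is accepted, since $r^+\le r/4\le r-\gamma D$. It gives $\xi^+=0$.

Otherwise, $Y:=|\xi|/d^2\le2C_2$. Whenever this bound holds, (A.13) gives $\ell=O(d^2)$, and hence $\vartheta\ge c$. By (A.3) and Cauchy–Schwarz,

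$$D\ge(p^\top\delta)^2/\kappa\ge cd^4 .$$

By (A.10), $r(z+\alpha\delta)=r-\alpha D+O(\alpha^2d^4)$, so backtracking returns $\alpha\ge c_1$. Since $\vartheta<\frac12$,

$$(d^+/d)^2\ge(1-\alpha/2)^2-O(\chi)\ge1-\alpha+c_1^2/8 .$$

Thus $Y^+\le Y/(1+c_1^2/8)$, and $Y\le\chi$ after $O(\log(1/\chi))$ steps.

In both cases, each step changes $d$ by a factor between $0.4$ and $O(1)$. For sufficiently small $d_0$, the iterates therefore stay in $\mathcal N$ until we stop, and they satisfy $d_j\ge c_\chi d_0$. $\square$

**Lemma 12** (Proximal Step). *In the setting of Section 3, allow the constants and the choice of $\chi$ to depend on $\underline\sigma$. If $z$ is settled, $\sigma\ge\underline\sigma$ and $(z',t')=\operatorname{prox}_{\sigma r}(z,t)$, then $t'-t\ge cd^2$.*

*Proof:* Let $\tau:=t'-t$ and $\tilde z:=\operatorname{prox}_{\sigma r_0}(z)$. Proximal maps are non-expansive and fix minimisers, so $z'$ and $\tilde z$ are within $O(d)$ of $z^\star$. The optimality conditions are

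$$\tau=\sigma(f(x')-t')_+,\qquad z'+\sigma\nabla r_0(z')=z-\tau\nabla\varphi(z').$$

Non-expansiveness gives $|z'-\tilde z|=O(\tau)$. Since $f(x')-t\le\tau+\tau/\sigma$, we obtain $w(\tilde z)\le O(\tau)$. It remains to show that $w(\tilde z)\ge cd^2$.

The projection of $z$ onto $\mathcal F$ minimises $r_0$ and lies within $O(|u|)$ of $z$. Hence $|\tilde z-z|=O(d^2)$ and $g(\tilde z)=(\frac12+O(\chi))d^2$. The full row rank of $B$ gives $|\nabla r_0|^2\ge c\,r_0$ near $z^\star$. By convexity,

$$r_0(z)\ge r_0(\tilde z)+\sigma|\nabla r_0(\tilde z)|^2\ge(1+c\underline\sigma)\,r_0(\tilde z).$$

By (A.11) and (A.13),

$$|\eta|\sqrt{2r_0(z)}=|\eta||u|\le(\kappa-1)\beta+O(\chi d^2)\le(\tfrac12+O(\chi))d^2 .$$

Using $\eta_P>0$, we conclude that

$$w(\tilde z)\ge g(\tilde z)-|\eta|\sqrt{2r_0(\tilde z)}\ge\tfrac12\big(1-(1+c\underline\sigma)^{-1/2}-O(\chi)\big)d^2.\qquad\square$$

## Appendix B. Proofs of Main Results

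Fix $\chi$ small enough for Appendix A and for the estimates below. Take $\bar d\le\chi^2$ small enough for Lemma 11, and take $C\ge1/\chi$ sufficiently large. Increasing $C$ can only decrease $J$.

*Proof of Theorem 2:* We may assume $J>0$. A start $z_0\in\mathcal F$ has $u=0$ and $w=g=(\frac12+O(\chi))d_0^2$. It is settled, with $\psi=w$ and all other terms of (A.11) zero. By Lemma 10, every $z_j$ with $j<J$ is settled and has $\theta\le\frac13+O(\chi)$. Choose $\chi$ small in terms of $\iota$ and apply (A.4). $\square$

*Proof of Theorem 3:* 1) The iterates with $j<J$ are settled, as above. Lemma 10 gives $\theta\le\min\{0.34,\,2\kappa^{-1/3}\}$. Since $1-\theta\ge\exp(-\frac32\theta)$ on $[0,0.34]$, the claim follows from (A.4).

2) For large $C$, the hypothesis implies $|u_0|\le\chi^2d_0$. Lemma 11 gives $d_j\ge c_\chi d_0$ until the run is settled or reaches index $J$. From a settled point, the argument for part 1 applies.

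3) The iterates with $j<J$ are settled, so $\vartheta\ge c$. Since $\mu=0$, Lemma 9 gives $\rho/w=(1+O(\chi))\vartheta<1$. By (A.7) and (A.14),

$$\pi\le\tfrac12(1+O(\chi))\alpha^2\vartheta^2d^2 .\tag{B.1}$$

By (A.2), (A.5) and (A.6),

$$\rho^2+|\bar u|^2+\delta^\top M\delta=(1-2\vartheta)g^2/\kappa+O(\chi d^4).$$

Since $g^2/\kappa\le\ell^2$, identity (A.3) yields $D\ge(2-O(\chi))\vartheta\ell^2$. In particular,

$$D\ge3\vartheta r,\qquad D\ge(1-O(\chi))\frac{\vartheta d^4}{2\kappa}.\tag{B.2}$$

Expanding (A.10) gives

$$r^+-r=-\alpha D+\tfrac12\alpha^2\big((\rho-w)^2+|B\delta|^2\big)+w\pi+\alpha(\rho-w)\pi+\tfrac12\pi^2 .$$

Here $w\pi=\frac12\alpha^2\delta^\top M\delta+O(\alpha^2d^5)$ and $(\rho-w)\pi\le0$. By (A.3), (B.1) and (B.2),

$$r^+-r\le-\alpha D\Big(1-\frac\alpha2-\frac{\kappa(\alpha\vartheta)^3}4-O(\chi)\Big).$$

Put $q:=\kappa^{-1/3}\le1$. Every trial step with $\alpha\vartheta\le0.8q$ is accepted. The step returned therefore has $\alpha=1$ or $\alpha\vartheta>0.4q$.

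Call a step *good* if $\alpha\vartheta\ge q/5$. By (B.2), a good step gives $r^+\le(1-3\gamma q/5)r$. A step that is not good has $\alpha=1$ and $\vartheta<q/5$. In that case,

$$\kappa w^+=\kappa(\rho+\pi)\le\Big(\frac12+\frac1{50q}+O(\chi)\Big)d^2\le\frac{0.53\,d^2}q,\qquad(d^+)^2\ge0.63\,d^2 .$$

If the new index is below $J$, Lemma 9 gives $\kappa/S^+<1/q$. Then $\vartheta^+\ge q/4$, so the next step is good. For $j<J$ it follows that

$$r(z_j)\le r(z_0)\exp\big(-\tfrac35\gamma q\lfloor j/2\rfloor\big).$$

Finally, $r(z_0)=O(d_0^4)$, while $d_j^4=O(r(z_j))$ by (A.1) and (A.2). Taking fourth roots proves the claim, since $3/40>1/14$. $\square$

*Proof of Theorem 6:* Let $\tau$ be the increase in level produced by the exact first proximal step. Every exact proximal step changes the level by $\sigma(f(x')-t')_+\ge0$. Thus $t_k\ge t_0+\tau-\epsilon$ for all $k\ge1$, and the hypotheses force $\tau\le3\epsilon$.

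Either some $j\le N$ has $\chi d_j^2<|\Delta|\le\epsilon$, or $z_N$ is settled and Lemma 12 gives $cd_N^2\le3\epsilon$. For large $C$, there is in both cases a first index $j\le N$ with $d_j^2\le C\epsilon$, and all earlier iterates are settled.

Each step from a settled point multiplies $d^2$ by at least $0.66^2>\exp(-1)$. If the run is monotone, the factor is also at least $\exp(-6\kappa^{-1/3})$. Both bounds follow. $\square$

*Proof of Theorem 7:* Let $V$ be the subspace on which $x_1^{(l)}=s_1^{(l)}=0$ for all $l\ne i$. The merit function is invariant under changing the sign of any one of these pairs. At a point of $V$, the gradient therefore lies in $V$, and the Newton matrix leaves $V$ and $V^\perp$ invariant. Hence the run stays in $V$ and is a run for the restriction of $r$ to $V$.

Near zero, this restriction has the form (3) with $\Delta=0$ and

$$\varphi(z)=\sqrt{a_i}\,\big(|s^{(i)}-o|-1\big).$$

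The entries of $u_P$ are $\sqrt{a_0}\sum_lx_2^{(l)}$ and $-\sqrt{a_l}\,s_2^{(l)}$ for $l\ne i$. The entries of $u_E$ are the $L+1$ remaining entries of $W^{1/2}(s-x)$.

Thus $B$ has $2L+1$ rows and $2L+2$ columns. Its kernel is the line on which $x_1^{(i)}=s_1^{(i)}$ and all other entries vanish, so $B$ has full row rank. Moreover, $d=a_i^{1/4}|s_1^{(i)}|$. This verifies (M1) and (M3), and shows that the start lies in $\mathcal F$.

The identity

$$s_2^{(i)}=\sum_lx_2^{(l)}+\sum_l\big(s_2^{(l)}-x_2^{(l)}\big)+\sum_{l\ne i}\big(-s_2^{(l)}\big)$$

verifies (M2). The entry of $\eta$ for disc $l\ne i$ is $\sqrt{a_i/a_l}\ge1$, so $\kappa\ge L$. With unit weights, $\kappa=2L+1$. The two claims now follow from parts 1 and 3 of Theorem 3 with $J=\infty$, using $|e|=O(d)$ for the upper bound. $\square$

*Proof of Proposition 8:* Take $U_0=\dots=U_{H-2}=-1$ and $U_{H-1}=-\frac23$. Then $X_i=1$ for $i<H$ and $X_H=\frac43$. The costates satisfy $\lambda_H=\frac43$ and $\lambda_i=1+2\lambda_{i+1}$, so

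$$\lambda_i=\tfrac73\,2^{H-i}-1 .$$

The derivative of the condensed cost with respect to $U_{i-1}$ is $2U_{i-1}+\lambda_i$. It vanishes for $i=H$ and equals $\lambda_i-2>0$ for $i<H$. The point is therefore optimal, and the active bounds have the positive multipliers $\lambda_i-2$.

In either form, the active rows are independent, the last input is free, and the objective is strictly convex. Assumption 1 holds, and $|y^\star|\ge\lambda_1-2=\frac73\,2^{H-1}-3$. $\square$
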